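\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}

\title{Robust Convergence in Signed Network Games: Exact Conditions for Structurally Balanced and Reciprocal Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary-action games on directed signed networks. We ask when a subset of the players, the core, guarantees that best responses lead to a pure strategy Nash equilibrium, given only bounds on the weight of its links to the other players. Vanelli, Arditti, Como, and Fagnani proved that it is enough for the core to be structurally balanced, cohesive, and indecomposable, provided that the other players can reach an equilibrium while the core is held fixed. We replace their three assumptions on the core by a single weaker one, the absence of traps. It applies to every sign pattern and allows the core to have many equilibrium configurations.

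For two classes of cores, we prove that this condition is necessary and sufficient for convergence in all games that respect the bounds and in which the other players form an undirected subnetwork. For structurally balanced cores, it amounts to the acyclicity of a graph of cascades. For reciprocal cores, which include undirected cores with arbitrary signs and a common bound, it amounts to the absence of two approximate equilibria that differ in one action. We also prove that deciding the condition is PSPACE-complete for structurally balanced cores.
\end{abstract}

\textbf{Index terms:} Network games, signed graphs, structural balance, best response dynamics, robustness, computational complexity.

\section{Introduction}

A group of interacting decision makers is seldom isolated, and the population around it is often known much less accurately than the group itself. It is therefore useful to know which properties of the group ensure that the whole system settles, whatever the details of its surroundings.

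We consider this question for games with binary actions on directed signed networks, in which positive links reward agreement and negative links reward disagreement. Convergence to a pure strategy Nash equilibrium is well understood for undirected networks, by potential arguments \cite{MS,RRC}. It is also well understood for unsigned and structurally balanced networks \cite{Harary,Altafini}, by super-modularity \cite{ACFV,VACF}. Neither property is preserved by interconnection. Two players are already enough to produce matching pennies.

The closest earlier work is that of Vanelli, Arditti, Como, and Fagnani \cite{VACF}, who split the players into a core $\mc R$ and a remainder $\mc S$. Their main result \cite[Theorem 2]{VACF} makes three assumptions on $\mc R$: structural balance, cohesiveness in the spirit of \cite{Morris}, and indecomposability. Under these assumptions, reachability and stability of equilibria pass from the games restricted to $\mc S$ to the whole game. They leave open the search for necessary conditions and for efficient verification algorithms. Their proof rests on \cite{ACFV}, where indecomposability is shown to characterize the unsigned networks that reach a \emph{consensus} under every exogenous field in a given range. More recently, Cao, S\'anchez, and Zhang \cite{CSZ} gave sufficient conditions for existence and convergence for coordinating, anti-coordinating, and stubborn players on unweighted graphs. Existence with more than two actions is studied in \cite{PCZ}.

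The assumptions of \cite{VACF} leave the core only two possible final configurations. Convergence to \emph{some} equilibrium should not require this. The core may have many configurations in which it can rest, and the other players may even be able to push it from one to another. What matters is whether they can keep doing so forever.

We formalize this through the notion of a trap. Theorem \ref{th:suff} obtains the conclusions of \cite[Theorem 2]{VACF} on reachability and stability for every trap-free core, with no restriction on the signs of its links, and contains that theorem as a special case. Our main results, Theorems \ref{th:balanced} and \ref{th:reciprocal}, establish the converse for structurally balanced cores and for reciprocal ones. If such a core has a trap, then an undirected set of outside players, respecting the prescribed bounds, can keep the game away from all equilibria. The main difficulty lies in the balanced case. There, the outside players must steer the core along a possibly long sequence of cascades under every order of updates, although they play a potential game among themselves. Finally, Theorem \ref{th:pspace} shows that the exact condition for balanced cores is PSPACE-complete. Table \ref{tab} summarizes the results.

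Necessity is always meant with respect to all admissible surroundings of the core. A particular game may converge even though its core has a trap. We do not claim necessity for cores that are neither structurally balanced nor reciprocal.

Section \ref{sec:model} introduces the model. Section \ref{sec:prel} collects preliminary results, and Section \ref{sec:main} contains the main results and some examples. Section \ref{sec:concl} lists open questions. The Appendix proves a lemma used for Theorem \ref{th:pspace}.

\begin{table}[t]
\centering
\caption{Conditions on the core for a globally stable set of equilibria in every extension with $\mc G_{\mc S}$ undirected}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
\textbf{Core} & \textbf{Condition} & \textbf{Status} & \textbf{Result}\\
\hline
Structurally balanced & Cohesive and indecomposable & Sufficient & \cite[Theorem 2]{VACF}\\
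Arbitrary & No trap & Sufficient & Theorem \ref{th:suff}\\
Structurally balanced & Acyclic tipping graph & Necessary and sufficient & Theorem \ref{th:balanced}\\
Reciprocal & No two adjacent tenable profiles & Necessary and sufficient & Theorem \ref{th:reciprocal}\\
\hline
\end{tabular}
\end{table}

\textbf{Notational conventions.} Inequalities between vectors or matrices are entrywise. Subscripts that are sets denote restrictions, as in $x_{\mc R}$ and $W_{\mc R\mc S}$. We write $\one$ for the all-one vector and $[\tau]$ for the diagonal matrix with diagonal $\tau$. If $y$ has entries $\pm1$, then $y\oplus i$ is obtained from $y$ by changing the sign of entry $i$, and we call $y$ and $y\oplus i$ \emph{adjacent}.

\section{Model}\label{sec:model}

\subsection{Signed network games and best responses}

We use the terminology of \cite{VACF}. A \emph{network} $\mc G=(\mc V,\mc E,W)$ has a finite node set $\mc V$ and a real weight matrix $W$ with zero diagonal. Its links are the pairs $(i,j)$ with $W_{ij}\ne0$. It is \emph{undirected} if $W$ is symmetric, \emph{unsigned} if $W\ge0$, and \emph{structurally balanced} if $[\tau]W[\tau]\ge0$ for some $\tau$ in $\{\pm1\}^{\mc V}$. For $\mc U\subseteq\mc V$, let $\mc G_{\mc U}$ be the induced subnetwork, $\mc X_{\mc U}=\{\pm1\}^{\mc U}$, and $w_i^{\mc U}=\sum_{j\in\mc U}|W_{ij}|$.

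The \emph{signed network game} (SNG) on $\mc G$ with external field $h$ in $\R^{\mc V}$ has profile set $\mc X=\mc X_{\mc V}$ and utilities
\[
u_i(x)=x_i\Big(h_i+\sum_{j\in\mc V}W_{ij}x_j\Big),\qquad i\in\mc V .
\]
Since $u_i(x\oplus i)=-u_i(x)$, the set of (pure strategy) Nash equilibria is $\mc N=\{x: u_i(x)\ge0\ \forall i\}$. A \emph{best response path} (BR-path) is a finite, possibly empty, sequence of steps $x\to x\oplus i$ with $u_i(x)\le0$. A set of profiles is \emph{globally BR-reachable} if a BR-path leads to it from every profile. It is \emph{BR-invariant} if no BR-path leaves it, and \emph{globally BR-stable} if it has both properties. Asynchronous best response dynamics with random activation is absorbed in a globally BR-stable set with probability one \cite[Remark 1]{VACF}.

Let $\mc V=\mc R\cup\mc S$ be a partition and let $y\in\mc X_{\mc R}$. The \emph{$\mc S$-restricted game at $y$} is the SNG on $\mc G_{\mc S}$ with field $h_{\mc S}+W_{\mc S\mc R}y$. Its set of Nash equilibria is denoted by $\mc N_{\mc S}^{(y)}$.

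\subsection{Cores and their extensions}

The next definition separates what is known about $\mc R$ from what is only bounded.

\begin{definition}
A \emph{core} is a tuple $\mc C=(\mc R,A,d,b)$, where $\mc R$ is a nonempty finite set, $A\in\R^{\mc R\times\mc R}$ has zero diagonal, $d\in\R^{\mc R}$, and $b\in\R^{\mc R}$ has positive entries. An SNG with players partitioned as $\mc V=\mc R\cup\mc S$ is an \emph{extension} of $\mc C$ if
\begin{equation}\label{eq:ext}
|h_i-d_i|+\sum_{j\in\mc R}|W_{ij}-A_{ij}|+w_i^{\mc S}<b_i,\qquad\forall i\in\mc R .
\end{equation}
The extension is \emph{exact} if, in addition, $W_{\mc R\mc R}=A$ and $h_{\mc R}=d$.
\end{definition}

No bound is placed on the size of $\mc S$ or on the utilities of its players. We prove sufficient conditions for all extensions, and we use only exact extensions to prove necessity.

We call $\mc C$ \emph{structurally balanced} if $[\tau]A[\tau]\ge0$ for some $\tau$ in $\mc X_{\mc R}$. In that case we fix such a $\tau$, and call $y$ and $y'$ \emph{comparable} if $[\tau]y\le[\tau]y'$ or $[\tau]y\ge[\tau]y'$. We call $\mc C$ \emph{reciprocal} if $A_{ij}/b_i=A_{ji}/b_j$ for all $i$ and $j$. For example, $\mc C$ is reciprocal if $A$ is symmetric, with any signs, and the bounds $b_i$ are equal.

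The \emph{margin} of a player $i$ in $\mc R$ at a profile $y$ in $\mc X_{\mc R}$ is
\[
m_i(y)=y_i\ell_i(y),\qquad\text{where}\quad \ell_i(y)=d_i+\sum_{j\in\mc R}A_{ij}y_j .
\]
At $y$, player $i$ is \emph{forced} if $m_i(y)\le-b_i$, \emph{wavering} if $|m_i(y)|<b_i$, and \emph{firm} if $m_i(y)\ge b_i$. A profile with no forced player is \emph{tenable}, and $\mc P$ denotes the set of tenable profiles. These are the approximate equilibria of the isolated core, with tolerances determined by $b$. A \emph{forced path} is a possibly empty sequence of steps $y\to y\oplus i$ with $i$ forced at $y$.

\begin{definition}
A nonempty set $\mc T\subseteq\mc X_{\mc R}$ is a \emph{trap} if, for every $y$ in $\mc T$:
\begin{enumerate}
\item[(T1)] $y\oplus i\in\mc T$ for every player $i$ who is forced at $y$;
\item[(T2)] $y\oplus i\in\mc T$ for at least one player $i$ who is not firm at $y$.
\end{enumerate}
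A core that has no trap is \emph{trap-free}.
\end{definition}

\section{Preliminary results}\label{sec:prel}

\subsection{General cores}

We use the following known facts for the restricted games.

\begin{proposition}[{\cite[Propositions 1 and 3]{VACF}}]\label{pr:known}
Consider an SNG with any external field. If its network is undirected, then $\mc N$ has a globally BR-stable subset. If its network is structurally balanced, then $\mc N$ is globally BR-reachable.
\end{proposition}

The next lemma says that a forced player can always move and a firm player never can.

\begin{lemma}\label{le:basic}
Consider an extension of $\mc C$, a profile $x$, and a player $i$ in $\mc R$. If $i$ is forced at $x_{\mc R}$, then $u_i(x)<0$. If $i$ is firm at $x_{\mc R}$, then $u_i(x)>0$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:ext}, we have $|u_i(x)-m_i(x_{\mc R})|<b_i$.
\end{IEEEproof}

When constructing extensions, we need link weights slightly below the bounds. For every $j$ in $\mc R$, fix $\beta_j$ in $(0,b_j)$ larger than all values of $|m_j|$ that are smaller than $b_j$. This is possible because $\mc X_{\mc R}$ is finite. Then
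\begin{equation}\label{eq:beta}
j\text{ not forced at }y\ \Rightarrow\ m_j(y)>-\beta_j,\qquad
j\text{ not firm at }y\ \Rightarrow\ m_j(y)<\beta_j .
\end{equation}

\subsection{Cascades in structurally balanced cores}

In a structurally balanced core, the switch of a wavering player starts a cascade whose outcome does not depend on the order of the moves. The monotonicity argument behind this is standard. It underlies the robust improvement paths of \cite{ACFV}, to which forced paths correspond, and the analysis of avalanches in ferromagnets \cite{Sethna}.

\begin{lemma}\label{le:cascade}
Let $\mc C$ be structurally balanced.
\begin{enumerate}
\item[(i)] From every profile, some forced path leads to $\mc P$.
\item[(ii)] Let $y\in\mc P$ and let $i$ be wavering at $y$. Exactly one tenable profile $y'$ can be reached from $y\oplus i$ by a forced path, and it is comparable with $y$. Every forced path from $y\oplus i$ has fewer than $|\mc R|$ steps.
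\item[(iii)] In the setting of (ii), let $\mc U$ be the set of players whose actions in $y\oplus i$ and $y'$ differ, and let
\[
\mc Q=\{v\in\mc X_{\mc R}: v_j=y'_j\ \ \forall j\notin\mc U\}.
\]
Then: (a) $i\notin\mc U$, and all players in $\mc U$ are firm at $y'$; (b) no player outside $\mc U$ is forced at any profile in $\mc Q$; (c) $\mc Q\cap\mc P=\{y'\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Replacing $(A,d,y)$ by $([\tau]A[\tau],[\tau]d,[\tau]y)$ preserves all margins, so we may assume that $A\ge0$. Each $\ell_j$ is then nondecreasing, and it does not depend on entry $j$. Call a profile $v$ \emph{supported} if $\ell_j(v)>-b_j$ whenever $v_j=+1$, that is, if no player with action $+1$ is forced. Suppose that $v$ is supported, $v_j=-1$, and $j$ is not firm at $v$. Then $\ell_j(v)>-b_j$, so $v\oplus j$ is supported. In particular, a forced path from a supported profile only changes actions from $-1$ to $+1$.

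(i) Switch forced players from $+1$ to $-1$ for as long as possible. The resulting profile is supported. A maximal forced path from it is increasing, hence finite, and it ends in $\mc P$.

(ii) Replacing $(d,y)$ by $(-d,-y)$ if necessary, assume that $y_i=-1$. The profile $y\oplus i$ is supported, so all forced paths from it are increasing, which bounds their length. Let $v^*\ge y\oplus i$ be tenable. If $v\le v^*$ and a player $j$ with $v_j=-1$ is forced at $v$, then $\ell_j(v^*)\ge\ell_j(v)\ge b_j$, so $v_j^*=+1$. By induction, every forced path from $y\oplus i$ stays below $v^*$. A tenable endpoint of such a path is therefore the least tenable profile above $y\oplus i$. It exists by (i), it is unique, and it lies above $y$.

(iii) We have $\mc Q=\{v: y\oplus i\le v\le y'\}$, so (c) follows from the minimality of $y'$. Clearly $i\notin\mc U$. A player $j$ in $\mc U$ was forced to $+1$ at a profile below $y'$, so $m_j(y')=\ell_j(y')\ge b_j$. This proves (a). For (b), let $v\in\mc Q$ and $j\notin\mc U$. If $v_j=-1$, then $\ell_j(v)\le\ell_j(y')<b_j$ because $y'$ is tenable. If $v_j=+1$, then $\ell_j(v)\ge\ell_j(y\oplus i)>-b_j$ because $y\oplus i$ is supported.
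\end{IEEEproof}

\begin{definition}
Let $\mc C$ be structurally balanced, and write $\varphi(y,i)$ for the profile $y'$ of Lemma \ref{le:cascade}(ii). The \emph{tipping graph} of $\mc C$ has node set $\mc P$, and it has an arc from $y$ to $\varphi(y,i)$ for every player $i$ who is wavering at $y$.
\end{definition}

Every arc joins two distinct comparable profiles. The tipping graph resembles the state transition graphs of hysteresis theory \cite{MT}. Those are driven by one scalar field, whereas here every player can be pushed separately.

\section{Main results}\label{sec:main}

\subsection{Existence of Nash equilibria}

We first settle existence, which is elementary. The sufficiency part below is the cohesiveness argument of \cite[Theorem 1]{VACF}; see also \cite[Theorem 2]{CSZ}.

\begin{proposition}\label{pr:exist}
For every core $\mc C$, the following are equivalent:
\begin{enumerate}
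\item[(i)] there is a profile at which all players in $\mc R$ are firm;
\item[(ii)] every extension such that $\mc N_{\mc S}^{(y)}\ne\emptyset$ for all $y$ in $\mc P$ has a Nash equilibrium.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
If all players are firm at $y$, then $y\in\mc P$, and Lemma \ref{le:basic} gives $(y,z)\in\mc N$ for every $z$ in $\mc N_{\mc S}^{(y)}$. Conversely, form an exact extension by adding, for each $j$ in $\mc R$, a player $j'$ with $h_{j'}=0$, $W_{jj'}=\beta_j$, and $W_{j'j}=-1$. As $\mc G_{\mc S}$ has no links, all restricted games have equilibria. By (ii), there is $x$ in $\mc N$. It satisfies $x_{j'}=-x_j$, hence $m_j(x_{\mc R})\ge\beta_j$, for all $j$ in $\mc R$. By \eqref{eq:beta}, all these players are firm.
\end{IEEEproof}

\subsection{Stability of Nash equilibria}

Given an extension, let $\mc F$ be the set of profiles from which no BR-path changes the action of any player in $\mc R$.

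\begin{theorem}\label{th:suff}
In every extension of a trap-free core, the set $\mc F$ is globally BR-stable, and $x_{\mc R}\in\mc P$ for all $x$ in $\mc F$. Moreover:
\begin{enumerate}
\item[(i)] if, for every $y$ in $\mc P$, the set $\mc N_{\mc S}^{(y)}$ is globally BR-reachable in the $\mc S$-restricted game at $y$, then $\mc N\cap\mc F$ is globally BR-reachable;
\item[(ii)] if, for every $y$ in $\mc P$, some set $\overline{\mc N}_{\mc S}^{(y)}\subseteq\mc N_{\mc S}^{(y)}$ is globally BR-stable in the $\mc S$-restricted game at $y$, then $\mc N\cap\mc F$ has a globally BR-stable subset.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The set $\mc F$ is BR-invariant by definition. If $x\in\mc F$, then $u_i(x)>0$ for all $i$ in $\mc R$, so $x_{\mc R}\in\mc P$ by Lemma \ref{le:basic}.

Suppose that $\mc F$ cannot be reached from some profile. Let $\mc Z$ be the set of profiles that can be reached from it, and let $\mc T=\{x_{\mc R}:x\in\mc Z\}$. Lemma \ref{le:basic} gives (T1). For (T2), let $x\in\mc Z$ and $y=x_{\mc R}$. Since $x\notin\mc F$, some BR-path from $x$ contains a move of a player in $\mc R$. The first such player, say $i$, moves while the core is at $y$. Thus $y\oplus i\in\mc T$, and $i$ is not firm at $y$ by Lemma \ref{le:basic}. So $\mc T$ is a trap, a contradiction.

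Now let $(y,z)\in\mc F$. The BR-paths from $(y,z)$ are exactly the BR-paths from $z$ in the $\mc S$-restricted game at $y$, and they remain in $\mc F$. Furthermore, $(y,z)\in\mc N$ if and only if $z\in\mc N_{\mc S}^{(y)}$. This proves (i). It also proves (ii), with the subset $\{(y,z)\in\mc F: z\in\overline{\mc N}_{\mc S}^{(y)}\}$.
\end{IEEEproof}

Theorem \ref{th:suff} and Proposition \ref{pr:known} give the following.

\begin{corollary}\label{co:classes}
Consider an extension of a trap-free core. If $\mc G_{\mc S}$ is structurally balanced, then $\mc N$ is globally BR-reachable. If $\mc G_{\mc S}$ is undirected, then $\mc N$ has a globally BR-stable subset.
\end{corollary}

\begin{remark}\label{re:contains}
Theorem \ref{th:suff} contains \cite[Theorem 2]{VACF}. That theorem assumes $[\tau]W_{\mc R\mc R}[\tau]\ge0$ and the cohesiveness condition
\begin{equation}\label{eq:coh}
w_i^{\mc R}-|h_i|>w_i^{\mc S},\qquad\forall i\in\mc R .
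\end{equation}
It also assumes indecomposability: for every partition of $\mc R$ into nonempty sets $\mc R^+$ and $\mc R^-$, there are a sign $s$ and a player $i$ in $\mc R^s$ with
\begin{equation}\label{eq:ind}
w_i^{\mc R^s}+s\tau_ih_i+w_i^{\mc S}<w_i^{\mc R^{-s}} .
\end{equation}
Take $A=W_{\mc R\mc R}$ and $d=h_{\mc R}$. Condition \eqref{eq:coh} says that $m_i(\pm\tau)>w_i^{\mc S}$ for all $i$. Condition \eqref{eq:ind}, applied to $\mc R^s=\{i:\tau_iy_i=s\}$, says that every $y\ne\pm\tau$ has a player with $m_i(y)<-w_i^{\mc S}$. Let $b_i=w_i^{\mc S}+\varepsilon$ with $\varepsilon>0$ small. The game is then an extension of this core, $\mc P=\{\pm\tau\}$, and all players are firm at $\pm\tau$. A trap would meet $\mc P$ by (T1) and Lemma \ref{le:cascade}(i), and would then violate (T2). Hence Theorem \ref{th:suff} applies, with assumptions on the restricted games at $\pm\tau$ only and with limiting equilibria satisfying $x_{\mc R}=\pm\tau$. In other words, \cite[Theorem 2]{VACF} corresponds to a tipping graph with two nodes and no arcs.
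\end{remark}

\subsection{The exact condition for structurally balanced cores}

The key step is to realize a cycle of the tipping graph in an actual game. We use a handshake of the kind familiar from asynchronous circuits \cite{MB}: a new cascade can start only after the outside players have registered the end of the previous one. The handshake has to be implemented with symmetric weights.

\begin{proposition}\label{pr:realize}
Let $\mc C$ be a structurally balanced core whose tipping graph has a directed cycle. Then $\mc C$ has an exact extension with $\mc G_{\mc S}$ undirected in which some nonempty BR-invariant set contains no Nash equilibrium.
\end{proposition}
\begin{IEEEproof}
Let $y^{(0)},\dots,y^{(L-1)}$ be the distinct nodes of a directed cycle. Thus $L\ge2$ and $y^{(t+1)}=\varphi(y^{(t)},i_t)$ for a player $i_t$ wavering at $y^{(t)}$, with indices modulo $L$. Let $\mc U_t$ and $\mc Q_t$ be the sets given by Lemma \ref{le:cascade}(iii) for the pair $(y^{(t)},i_t)$.

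\emph{Step 1: the extension.} The set $\mc S$ consists of a \emph{relay} $r_j$ for every $j$ in $\mc R$ and a \emph{trigger} $c_t$ for every $t$. We write a profile as $x=(y,z,\eta)$, where $y=x_{\mc R}$, $z_j=x_{r_j}$, and $\eta_t=(1+x_{c_t})/2$. Trigger $c_t$ is \emph{on} if $\eta_t=1$ and \emph{off} if $\eta_t=0$. Let $e_t$ be the value of $\eta$ in which only $c_t$ is on.

Set $W_{\mc R\mc R}=A$ and $h_{\mc R}=d$. Give each $j$ in $\mc R$ a single link to $\mc S$, of weight $W_{jr_j}=\beta_j$. The extension is exact, and
\begin{equation}\label{eq:coreutil}
u_j(x)=m_j(y)+\beta_jy_jz_j,\qquad j\in\mc R .
\end{equation}
To define the utilities in $\mc S$, let
\begin{align*}
\Lambda_t(y,z)&=1-4\sum_{j\in\mc R}\big(1-y_j^{(t)}y_j\big)-\sum_{j\ne i_t}\big(1-y_j^{(t)}z_j\big)+3\big(1-y^{(t)}_{i_t}z_{i_t}\big),\\
\Psi(x)&=2\sum_{j\in\mc R}y_jz_j+\sum_t\eta_t\Lambda_t(y,z)-8\sum_{t<t'}\eta_t\eta_{t'} .
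\end{align*}
The function $\Psi$ is a multilinear polynomial of degree two in the entries of $x$. For $s$ in $\mc S$ and $k\ne s$, let $h_s$ be its coefficient of $x_s$, and let $W_{sk}$ be its coefficient of $x_sx_k$. Then $W_{\mc S\mc S}$ is symmetric, and
\[
u_s(x\oplus s)-u_s(x)=\Psi(x\oplus s)-\Psi(x),\qquad s\in\mc S .
\]

\emph{Step 2: best responses.} We say that a player \emph{wants} an action if it is her unique best response. The following rules hold.
\begin{enumerate}
\item[(B1)] A player $j$ in $\mc R$ wants $-y_j$ if she is forced at $y$, or if she is wavering at $y$ and $z_j=-y_j$. She wants $y_j$ if she is not forced at $y$ and $z_j=y_j$.
\item[(B2)] If $\eta\in\{0,e_t\}$, then relay $r_j$ wants $y_j$, except that $r_{i_t}$ wants $-y^{(t)}_{i_t}$ when $\eta=e_t$.
\item[(B3)] Trigger $c_t$ wants to be off if $y\ne y^{(t)}$ or if another trigger is on.
\item[(B4)] Let $y=y^{(t)}$ and let all triggers other than $c_t$ be off. Then $c_t$ wants to be on if $z\in\{y^{(t)},y^{(t)}\oplus i_t\}$. It wants to be off if $z\ne y^{(t)}$ and $z_{i_t}=y^{(t)}_{i_t}$.
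\end{enumerate}
Rule (B1) follows from \eqref{eq:beta} and \eqref{eq:coreutil}. For (B2), the slope of $\Psi$ in $z_j$ is $2y_j$ when $\eta=0$. When $\eta=e_t$, it is $2y_j+y_j^{(t)}$ for $j\ne i_t$, and $2y_j-3y_j^{(t)}$ for $j=i_t$. The slope of $\Psi$ in $\eta_t$ is $\Lambda_t-8\sum_{t'\ne t}\eta_{t'}$. We always have $\Lambda_t\le7$, and $\Lambda_t\le-1$ when $y\ne y^{(t)}$, which gives (B3). In the three cases of (B4), we have $\Lambda_t=1$, $\Lambda_t=7$, and $\Lambda_t\le-1$, respectively.

\emph{Step 3: an invariant set.} Define
\[
p_t=(y^{(t)},y^{(t)},e_t),\qquad q_t=(y^{(t)},y^{(t)}\oplus i_t,e_t),\qquad \mc Z_t=\mc Q_t\times\mc Q_t\times\{0,e_t\},
\]
and let $\mc Z=\bigcup_t(\{p_t,q_t\}\cup\mc Z_t)$. Since $y^{(t)}$ is tenable, the rules show that only $r_{i_t}$ can move at $p_t$, and this move leads to $q_t$. At $q_t$ only $i_t$ can move, and this move leads to $(y^{(t)}\oplus i_t,y^{(t)}\oplus i_t,e_t)\in\mc Z_t$. Both moves are strict improvements.

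Now let $(y,z,\eta)\in\mc Z_t$. As $i_t\notin\mc U_t$, we have $y_{i_t}=-y^{(t)}_{i_t}$. By (B2), every relay $r_j$ therefore wants $y_j$, and by (B3), trigger $c_t$ wants to be off. For $j\notin\mc U_t$ we have $z_j=y_j$, and $j$ is not forced at $y$ by Lemma \ref{le:cascade}(iii)(b). Hence neither $j$ nor $r_j$ can move. It follows that all moves of core players, of relays, and of $c_t$ stay in $\mc Z_t$.

Suppose that a trigger $c_{t'}$ with $t'\ne t$ can switch on. By (B3), we have $\eta=0$ and $y=y^{(t')}$. Thus $y\in\mc Q_t\cap\mc P$, and Lemma \ref{le:cascade}(iii)(c) gives $y=y^{(t+1)}$ and $t'=t+1$. Player $i_{t+1}$ is wavering at $y^{(t+1)}$, so $i_{t+1}\notin\mc U_t$ by Lemma \ref{le:cascade}(iii)(a). Since $z\in\mc Q_t$, this gives $z_{i_{t+1}}=y^{(t+1)}_{i_{t+1}}$. By (B4), we must then have $z=y^{(t+1)}$, and the move leads to $p_{t+1}$. So $\mc Z$ is BR-invariant.

\emph{Step 4: absence of equilibria.} We have seen that $p_t$ and $q_t$ are not equilibria. Suppose that $(y,z,\eta)\in\mc Z_t$ is one. No player is forced at $y$, so $y=y^{(t+1)}$. By Step 3, the relays and $c_t$ play best responses only if $z=y$ and $\eta=0$. But then $c_{t+1}$ wants to be on, by (B4). This is a contradiction.
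\end{IEEEproof}

\begin{theorem}\label{th:balanced}
For a structurally balanced core $\mc C$, the following are equivalent:
\begin{enumerate}
\item[(i)] the tipping graph of $\mc C$ has no directed cycle;
\item[(ii)] $\mc C$ is trap-free;
\item[(iii)] in every extension with $\mc G_{\mc S}$ undirected, $\mc N$ has a globally BR-stable subset;
\item[(iv)] in every exact extension with $\mc G_{\mc S}$ undirected, $\mc N$ is globally BR-reachable.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Suppose that $\mc T$ is a trap. By (T1) and Lemma \ref{le:cascade}(i), the set $\mc T\cap\mc P$ is nonempty. For each $y$ in this set, (T2) provides a wavering player $i$ with $y\oplus i\in\mc T$, and (T1) gives $\varphi(y,i)\in\mc T\cap\mc P$. Every node of $\mc T\cap\mc P$ thus has a successor in $\mc T\cap\mc P$, so the tipping graph has a directed cycle. This proves that (i) implies (ii). Corollary \ref{co:classes} shows that (ii) implies (iii), and (iii) clearly implies (iv). Proposition \ref{pr:realize} shows that (iv) implies (i).
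\end{IEEEproof}

An undirected $\mc G_{\mc S}$ satisfies the assumptions of both parts of Theorem \ref{th:suff}. Hence, among structurally balanced cores, neither part holds for any core that has a trap.

The next corollary gives two simple ways of relaxing the assumptions of \cite{VACF}. The first keeps indecomposability and requires cohesiveness on one side only. The second keeps cohesiveness and allows decompositions, provided that they are not nested.

\begin{corollary}\label{co:antichain}
A structurally balanced core is trap-free in each of the following cases:
\begin{enumerate}
\item[(i)] $\mc P\subseteq\{\pm\tau\}$, and all players are firm at $\tau$ or all players are firm at $-\tau$;
\item[(ii)] all players are firm at both $\tau$ and $-\tau$, and no two distinct profiles in $\mc P\setminus\{\pm\tau\}$ are comparable.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In case (i), the tipping graph has at most two nodes and no loops, and one node has no outgoing arc. In case (ii), no arc leaves $\pm\tau$ and no arc joins two other nodes. In both cases the claim follows from Theorem \ref{th:balanced}.
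\end{IEEEproof}

\begin{example}
Examples 7--10 of \cite{VACF} are based on the weight matrix
\[
A=\begin{pmatrix}0&2&0&2\\2&0&1&0\\1&1&0&1\\2&1&0&0\end{pmatrix}.
\]
Take $d=0$ and $b=A\one=(4,3,3,3)$. All players are firm at $\pm\one$, and a profile is tenable if and only if every player agrees with at least one out-neighbor. Let $y$ be tenable with $y_1=1$. If $y_2=1$, then $y_4=1$ and hence $y_3=1$. If $y_2=-1$, then $y_3=-1$ and $y_4=1$. So $\mc P=\{\pm\one,\pm(1,-1,-1,1)\}$, and Corollary \ref{co:antichain}(ii) applies.

When $W_{\mc R\mc R}=A$, condition \eqref{eq:ext} coincides with \eqref{eq:coh}. For this subnetwork, cohesiveness alone therefore yields the conclusions of Corollary \ref{co:classes}. In particular, the game of \cite[Example 10]{VACF}, given there as a case to which their stability theorem does not apply, has a globally BR-stable set of equilibria.
\end{example}

\begin{example}\label{ex:ring}
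Consider six players $s_k$ and $s'_k$, with $k=1,2,3$ taken modulo $3$, and let $d=0$ and $b=\one$. Player $s'_k$ has a link to $s_k$, and player $s_k$ has links to $s'_k$ and $s'_{k-1}$. All weights equal $1$. A profile is tenable if and only if each pair $s_k,s'_k$ has a common action $a_k$. Player $s_k$ is then wavering if and only if $a_k\ne a_{k-1}$, and her cascade switches her own pair only. The tipping graph contains the cycle
\[
({+}{-}{-})\to({+}{+}{-})\to({-}{+}{-})\to({-}{+}{+})\to({-}{-}{+})\to({+}{-}{+})\to({+}{-}{-}).
\]
All players are firm at $\pm\one$, so every extension with $\mc G_{\mc S}$ undirected has Nash equilibria. By Theorem \ref{th:balanced}, in some of these extensions the equilibria are not globally BR-reachable. Note that no two tenable profiles are adjacent.
\end{example}

\subsection{The exact condition for reciprocal cores}

For reciprocal cores, structural balance is not needed and the criterion is simpler. Example \ref{ex:ring} shows that this simpler criterion fails without reciprocity. The proof compares changes of a potential with the size of the perturbation. A comparison of this kind is used in \cite{COP} to prove convergence to approximate equilibria in near-potential games.

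\begin{theorem}\label{th:reciprocal}
For a reciprocal core $\mc C$, each of the statements (ii), (iii), and (iv) of Theorem \ref{th:balanced} holds if and only if no two tenable profiles are adjacent. If they fail, then $\mc N$ is not globally BR-reachable in some exact extension in which $\mc G_{\mc S}$ has two nodes and no links.
\end{theorem}
\begin{IEEEproof}
Assume that no two tenable profiles are adjacent, and let
\[
\Phi(y)=\sum_i\frac{d_i}{b_i}y_i+\frac12\sum_{i,j}\frac{A_{ij}}{b_i}y_iy_j .
\]
By reciprocity, $\Phi(y\oplus i)-\Phi(y)=-2m_i(y)/b_i$. This difference is at least $2$ if $i$ is forced at $y$, and it is greater than $-2$ if $i$ is not firm at $y$. Suppose that $\mc T$ is a trap, and let $y$ maximize $\Phi$ on $\mc T$. By (T1), the profile $y$ is tenable. By (T2), there is a profile $v$ in $\mc T$, adjacent to $y$, with $\Phi(v)>\Phi(y)-2$. By assumption $v$ is not tenable, so some player $j$ is forced at $v$. Then $v\oplus j\in\mc T$ and $\Phi(v\oplus j)\ge\Phi(v)+2>\Phi(y)$, a contradiction. This proves (ii). As before, (ii) implies (iii) by Corollary \ref{co:classes}, and (iii) implies (iv).

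It remains to show that (iv) fails if $y$ and $y\oplus i$ are both tenable. We embed a matching pennies game among players who never move, as in the obstructions of \cite{CSZ}. Since $m_i(y\oplus i)=-m_i(y)$, player $i$ is wavering at both profiles. Form an exact extension with $\mc S=\{p,q\}$, $h_p=1$, $h_q=0$, and with the following new links only:
\[
W_{jp}=\beta_jy_j\quad(j\in\mc R\setminus\{i\}),\qquad W_{iq}=\beta_i,\qquad W_{qi}=-1 .
\]
Let $\mc Z$ be the set of the four profiles with $x_p=1$ and $x_{\mc R}\in\{y,y\oplus i\}$. On $\mc Z$ we have $u_p=1$, and \eqref{eq:beta} gives $u_j=m_j+\beta_j>0$ for $j$ in $\mc R\setminus\{i\}$. So $\mc Z$ is BR-invariant. By \eqref{eq:beta} again, $u_i=m_i+\beta_ix_ix_q$ has the sign of $x_ix_q$, whereas $u_q=-x_ix_q$. One of these two utilities is negative, so $\mc Z\cap\mc N=\emptyset$.
\end{IEEEproof}

\begin{example}
Let the core be the complete graph with unit weights on an even number $n\ge4$ of nodes, with $d=0$ and $b=\gamma\one$. The profiles $\pm\one$ are tenable, and any other profile $y$ is tenable if and only if $|\sum_jy_j|+1<\gamma$. The sums of adjacent profiles differ by $2$, so the core is trap-free if and only if $\gamma\le3$. If $h_{\mc R}=0$ and $w_i^{\mc S}=\omega$ for all $i$ in $\mc R$, then Theorem \ref{th:suff} applies for every $\omega<3$, and the constant $3$ cannot be increased. In comparison, condition \eqref{eq:ind} applied to a bisection requires $\omega<1$.
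\end{example}

Theorem \ref{th:reciprocal} also yields a sufficient condition that can be checked with $O(|\mc R|^3)$ arithmetic operations. It asks that every player have a strong link to a partner in a similar position.

\begin{corollary}\label{co:partners}
Let $A$ be symmetric and let $b=\gamma\one$. Suppose that, for every $i$ in $\mc R$, there are $j\ne i$ and $\sigma\in\{\pm1\}$ such that
\begin{equation}\label{eq:partner}
2\sigma A_{ij}\ge2\gamma+|d_i-\sigma d_j|+\sum_{k\ne i,j}|A_{ik}-\sigma A_{jk}| .
\end{equation}
Then the core is trap-free.
\end{corollary}
\begin{IEEEproof}
If $y_j=-\sigma y_i$, then
\[
m_i(y)+m_j(y)=-2\sigma A_{ij}+y_i\Big(d_i-\sigma d_j+\sum_{k\ne i,j}(A_{ik}-\sigma A_{jk})y_k\Big)\le-2\gamma ,
\]
so $i$ or $j$ is forced at $y$. Every tenable profile therefore satisfies $y_j=\sigma y_i$, and $y$ and $y\oplus i$ cannot both be tenable. The claim follows from Theorem \ref{th:reciprocal}.
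\end{IEEEproof}

For instance, take any undirected signed network with any field. Replace each node by two copies with the same bias, and each link by the four links of the same weight between the copies. Join the two copies of each node by a link of weight at least $\gamma$. The resulting core satisfies \eqref{eq:partner}, however far the original network is from being structurally balanced.

\subsection{Complexity of the exact condition}

Indecomposability consists of one polynomial-time test for each partition, so deciding it is in coNP. It is in fact coNP-complete. Indeed, for an undirected graph with unit weights, $h=0$, and $\mc S=\emptyset$, the partitions for which \eqref{eq:ind} has no solution are the satisfactory partitions, whose existence is NP-complete to decide \cite{BTV}. We now show that no condition of this form can be equivalent to those of Theorem \ref{th:balanced}, unless $\mathrm{NP}=\mathrm{PSPACE}$.

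A \emph{threshold gate} has a set $I$ of Boolean inputs and an integer threshold $1\le\theta\le|I|$. It outputs $1$ if and only if at least $\theta$ inputs equal $1$. AND and OR gates are special cases. The \emph{asynchronous graph} of a map $f:\{0,1\}^N\to\{0,1\}^N$ has node set $\{0,1\}^N$. Whenever $f_k(a)\ne a_k$, it has an arc from $a$ to the string obtained by changing bit $k$.

\begin{lemma}\label{le:hard}
Given an acyclic circuit of threshold gates that computes $f:\{0,1\}^N\to\{0,1\}^N$, it is PSPACE-hard to decide whether the asynchronous graph of $f$ has a directed cycle.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{theorem}\label{th:pspace}
Deciding whether a structurally balanced core with rational data is trap-free is PSPACE-complete. This remains true when $A$ has entries in $\{0,1\}$, $d$ has integer entries, $b=\one$, and all players are firm at both $\one$ and $-\one$.
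\end{theorem}
\begin{IEEEproof}
By Lemma \ref{le:cascade}(ii), the profile $\varphi(y,i)$ can be computed in polynomial time. A cycle of the tipping graph can thus be guessed one node at a time in polynomial space. Membership in PSPACE follows from Theorem \ref{th:balanced} and the identity $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{Savitch}.

For hardness, take a circuit as in Lemma \ref{le:hard}. We may assume that each $f_k$ is the output of a gate $o_k$. Add a new gate $s'_k$ whose only input is $a_k$. Introduce a player $s_k$ for each variable $a_k$ and a player for each gate. Identify the bits $0,1$ with the actions $-1,+1$, and let $b=\one$. A gate has unit links to its inputs and bias $|I|-2\theta+1$. Player $s_k$ has unit links to $s'_k$ and $o_k$, and bias $0$.

If $r$ inputs of a gate $g$ play $+1$, then $\ell_g=2(r-\theta)+1$. So a gate is firm if its action is the correct output for the current actions of its inputs, and it is forced otherwise. It follows that all players are firm at $\pm\one$. Suppose that all gates are correct and the players $s_k$ encode the string $a$. Then the margin of $s_k$ is $2$ if $f_k(a)=a_k$, and it is $0$ otherwise. Hence the tenable profiles correspond bijectively to the strings $a$, and the wavering players are the $s_k$ with $f_k(a)\ne a_k$.

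After such a player switches, correcting the gates in topological order is a forced path. It ends at the tenable profile that encodes $a$ with bit $k$ changed. The tipping graph is therefore isomorphic to the asynchronous graph of $f$. The claim follows from Lemma \ref{le:hard}, Theorem \ref{th:balanced}, and the closure of PSPACE under complement.
\end{IEEEproof}

\section{Concluding remarks}\label{sec:concl}

We have shown that a core need not be structurally balanced or indecomposable in order to ensure convergence in a signed network game. It is enough that it have no trap, provided that the other players can reach an equilibrium at each of its tenable profiles. For structurally balanced cores and for reciprocal cores, this condition is also necessary if convergence is required in all extensions with $\mc G_{\mc S}$ undirected.

Three questions remain open. The first is to find the exact condition for cores outside these two classes. The second is whether Theorem \ref{th:balanced} has an analogue in which $\mc G_{\mc S}$ ranges only over structurally balanced networks; for these we have proved sufficiency alone. The third concerns the size of $\mc S$. Proposition \ref{pr:realize} uses $|\mc R|+L$ outside players, and we have no polynomial bound on the cycle length $L$. It would be interesting to know whether polynomially many outside players always suffice.

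\appendices
\section{Proof of Lemma \ref{le:hard}}

The proof combines three known devices: the iteration of a circuit as a source of PSPACE-hardness (see, e.g., \cite{GMST}), the embedding of an asynchronous system in the middle layers of a monotone one, due to Melliti, Regnault, Richard, and Sen\'e \cite{MRRS}, and Berkowitz's removal of negations on a single layer \cite{Berkowitz}. We give the details because the construction must have polynomial size and must create no additional cycles. We write $|a|$ for the number of ones in a string $a$, called its weight, and $\bar a$ for its complement.

\emph{Step 1: a partial map.} Fix a deterministic Turing machine that decides a PSPACE-complete language in polynomial space and whose initial state is not accepting. Given an input, encode the configurations within the space bound by strings of a polynomial length $\kappa$. Regard a string in $\{0,1\}^{2\kappa}$ as a configuration together with a counter in $\{0,\dots,2^\kappa-1\}$.

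Define a partial map $F$ on these strings as follows. If the configuration is accepting, then $F$ returns the initial configuration with counter $0$. Otherwise, if the configuration has a successor within the space bound and the counter is not maximal, then $F$ returns the successor and increases the counter by one. In all other cases $F$ is undefined.

The map $F$ is computable in polynomial time and has no fixed point. A periodic orbit must reset the counter, so it contains an accepting computation from the initial configuration. Conversely, an accepting computation has fewer than $2^\kappa$ steps and gives a periodic orbit. Thus $F$ has a periodic orbit if and only if the input is accepted.

\emph{Step 2: changing one bit at a time.} Let $q=4\kappa+1$. Define a directed graph $D_1$ on the strings $(\mu,\nu,\pi)$ in $\{0,1\}^q$, where $\mu$ and $\nu$ have length $2\kappa$ and $\pi$ is a bit. Each node has at most one outgoing arc:
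\begin{itemize}
\item if $\pi=0$ and $F(\mu)$ is defined, the arc changes the first bit of $\nu$ that differs from $F(\mu)$, or it sets $\pi=1$ if $\nu=F(\mu)$;
\item if $\pi=1$, the arc changes the first bit of $\mu$ that differs from $\nu$, or it sets $\pi=0$ if $\mu=\nu$.
\end{itemize}
Since $F$ has no fixed point, consecutive arcs change different bits, so $D_1$ has no cycle of length two. Every infinite walk visits a node of the form $(\mu,\mu,0)$. From there, the walk proceeds to $(F(\mu),F(\mu),0)$ if $F(\mu)$ is defined, and it stops otherwise. Hence $D_1$ has a directed cycle if and only if $F$ has a periodic orbit.

\emph{Step 3: two layers.} Let $N=2q$. Define a directed graph $D_2$ on $\{0,1\}^N$ by including, for every arc $\alpha\to\alpha'$ of $D_1$, the two arcs
\[
(\alpha,\bar\alpha)\to(\alpha\vee\alpha',\bar\alpha\vee\bar\alpha')\to(\alpha',\bar\alpha').
\]
Each arc changes one bit and joins strings of weights $q$ and $q+1$. The middle string determines the set $\{\alpha,\alpha'\}$. As $D_1$ has no cycle of length two, it also determines the arc of $D_1$. So $D_2$ consists of a subdivision of $D_1$ and isolated nodes. It has no cycle of length two, and it has a directed cycle if and only if $D_1$ does. Its arcs can be recognized in polynomial time.

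\emph{Step 4: the map $f$.} Fix a coordinate $k$. For a string $c$ on the other $N-1$ coordinates, let $c^0$ and $c^1$ be its extensions with bit $k$ equal to $0$ and $1$. Define Boolean functions $g_k^0$ and $g_k^1$ of $c$ as follows. Both equal $0$ if $|c|<q$, and both equal $1$ if $|c|>q$. If $|c|=q$, then
\[
g_k^0(c)=1\iff c^0\to c^1\text{ is an arc of }D_2,\qquad
g_k^1(c)=0\iff c^1\to c^0\text{ is an arc of }D_2 .
\]
As $D_2$ has no cycle of length two, we have $g_k^0\le g_k^1$. Writing $a_{-k}$ for $a$ with bit $k$ removed, set
\begin{equation}\label{eq:f}
f_k(a)=g_k^0(a_{-k})\vee\big(a_k\wedge g_k^1(a_{-k})\big)=g_k^{a_k}(a_{-k}).
\end{equation}
In the asynchronous graph of $f$, an arc that increases the weight starts from weight at least $q$. An arc that decreases the weight starts from weight at most $q+1$. Considering the nodes of least and greatest weight on a directed cycle shows that the cycle uses only the weights $q$ and $q+1$. Between these two weights, the arcs are exactly those of $D_2$. Hence the asynchronous graph of $f$ has a directed cycle if and only if the input is accepted.

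\emph{Step 5: the circuit.} Let $g$ be one of the functions $g_k^0$ and $g_k^1$. It is computable in polynomial time. By the standard simulation of algorithms by circuits and De Morgan's laws, we can construct in polynomial time a circuit for $g$ made of AND and OR gates over the literals $c_j$ and $\neg c_j$. Replace each literal $\neg c_j$ by the threshold gate that tests whether $\sum_{l\ne j}c_l\ge q$. This gate agrees with $\neg c_j$ when $|c|=q$. The resulting circuit $G$ therefore agrees with $g$ on strings of weight $q$, and for all $c$,
\[
g(c)=\big(|c|\ge q+1\big)\vee\big((|c|\ge q)\wedge G(c)\big).
\]
All thresholds are admissible because $q\ge2$. Together with \eqref{eq:f}, this gives a circuit of threshold gates for $f$, constructed in polynomial time. \hfill$\blacksquare$

\end{document}
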